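# The energy resolution needed to detect the zero level in the circular ensemble of class DIII

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circular ensemble of class DIII has two components, with and without a Kramers pair at zero energy. We ask how far a single spectrum of $N$ levels can be smoothed before the two cases become indistinguishable. Smoothing means a cutoff in Fourier space. If the smoothed counting function is measured with a fixed, arbitrarily small Gaussian error, there is a sharp threshold at $\log N/\log\log N$ level spacings. For error-free data the threshold is located up to a factor of two. On this scale we also find the exponent of the distance between the two random counting functions. The proofs rest on an exact contour integral for the difference of the two ensembles.

---

In five symmetry classes of random matrices, the symmetry can force levels to lie exactly at zero energy. Ivanov [1] traced these levels to an abelian symmetry broken by the supersymmetric action. In class DIII the saddle-point manifold has two components, and the zero level reverses the sign with which one of them contributes. The mean densities with and without the zero level then differ by $\delta(x)-\pi J_1(2\pi|x|)$, where $x$ is the energy in units of the level spacing. The Fourier transform of this difference vanishes below the Heisenberg time. An instrument limited to shorter times records the same mean density in both cases.

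Can such an instrument still detect the zero level from the fluctuations of one spectrum? I show that in the circular ensemble it can, even when it averages over a growing number of levels, and I find how large this number may be. Table 1 summarizes the answer.

**Table 1.** The zero level as seen in the first $K\sim\kappa N\log\log N/\log N$ Fourier modes of the spectrum, for $N\to\infty$.

| | $\kappa<1/2$ | $1/2\le\kappa<1$ | $\kappa>1$ |
|---|---|---|---|
| small fixed error | invisible | invisible | detectable |
| exact data | invisible | not decided here | detectable |

The closest earlier work concerns classes B and D. The agreement of their densities below the Heisenberg time is familiar from the theory of $L$-functions [2]. In class D, low cumulants of the conductance do not depend on the topological number [3]. Traces of orthogonal matrices have Gaussian low moments [4]. Courteaut and Johansson [5] compared the first $K$ traces with Gaussian variables in total variation, on each component of the group, for $K$ up to order $N^{1/3}$. For circular $\beta$-ensembles, Johansson and Lambert [6] gave a Gaussian approximation in Wasserstein distance for $K\ll N^{2/3}$. I know of no earlier result on the present question in class DIII. Its moments are not exactly Gaussian, so I compare the two components with each other directly.

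Section 1 states the results and Section 2 collects estimates. The exact formula is derived in Section 3 and used for detection in Section 4. Sections 5 and 6 prove the opposite bounds. The last section discusses the mechanism.

## 1. Smoothed spectra with and without a zero level

Let $J$ be a fixed antisymmetric orthogonal $2N\times2N$ matrix, and let $O$ be uniform on one component of $\mathrm O(2N)$. The matrices $U=J^{-1}OJO^T$ form the circular ensemble of class DIII [7, 8]. Their eigenphases are doubly degenerate, and we count each Kramers pair as one level.

There are levels $\pm\theta_1,\dots,\pm\theta_n$, together with $m$ levels at $0$ and $m'$ levels at $\pi$. Here $m,m'\in\{0,1\}$ and $N=2n+m+m'$. The distribution on $[0,\pi]^n$ is
$$d\mathbb P_m\propto\prod_{i<j}(\cos\theta_i-\cos\theta_j)^4\prod_j(1-\cos\theta_j)^{2m}(1+\cos\theta_j)^{2m'}\sin\theta_j\,d\theta_j .\tag{1}$$
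For given $N$, the value of $m$ determines $m'$ and $n$. The repulsion exponents at zero are $\beta=4$ and $\alpha=1+4m$, as in [1]. Only (1) is used below.

Put $p_k=\frac12\operatorname{Tr}U^k$ and $p=(p_1,\dots,p_K)$. The counting function smoothed over about $N/K$ spacings is
$$\mathcal N_K(\theta)=\frac{N\theta}{2\pi}+\sum_{k\le K}\frac{p_k}{\pi k}\sin k\theta .$$
A measurement with error $\sigma$ gives
$$\tilde p_k=p_k+\sigma kK^{-1/2}g_k,\qquad k\le K,$$
with independent standard normal $g_k$. This adds to $\mathcal N_K$ a band-limited white noise of pointwise standard deviation at most $\sigma/\pi$.

Let $\mathrm{TV}_\sigma$ be the total variation distance between the laws of $\tilde p$ under $\mathbb P_0$ and $\mathbb P_1$. With equal priors, the best guess of $m$ fails with probability $(1-\mathrm{TV}_\sigma)/2$. Fix $\kappa>0$ and let
$$K=\lfloor\kappa N\log\log N/\log N\rfloor,\qquad N\to\infty .$$

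**Theorem 1.**

(a) For $0\le\sigma\le1$, one has $1-\mathrm{TV}_\sigma\le N^{1/\kappa-1+o(1)}$.

(b) For $0<\sigma\le1$, one has $\mathrm{TV}_\sigma\le\sigma^{-1}N^{(1-1/\kappa)/2+o(1)}$.

(c) For exact data, $\mathrm{TV}_0\le N^{1-1/(2\kappa)+o(1)}$.

Thus $\kappa=1$ is a sharp threshold whenever $N^{-o(1)}\le\sigma\le1$.

The size of the effect is measured by
$$\mathcal D=\inf\mathbb E\min\Big(1,\ \sup_\theta|\mathcal N_K(\theta)-\mathcal N'_K(\theta)|\Big),$$
where the infimum runs over all couplings of a spectrum from $\mathbb P_0$ with a spectrum from $\mathbb P_1$.

**Theorem 2.** For every fixed $\kappa>0$, one has $\mathcal D=N^{-1/(2\kappa)+o(1)}$.

## 2. Notation and bounds on level fluctuations

Write $L=\log N$ and $u=N/K$. Then $L^u=N^{1/\kappa+o(1)}$ and $e^{O(u)}=N^{o(1)}$. Fix $0<\epsilon<1/20$ and put
$$B=L^{1/2+\epsilon},\qquad s=L^{-1/4}/K,$$
so that $B/N\ll s\ll1/K$. Constants $C$ may depend on $\kappa$ and $\epsilon$. *Negligible* means smaller than every power of $1/N$. We write $c(\varphi)=(\cos k\varphi)_{k\le K}$.

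The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to the circle with measure $d\theta/2\pi$, and $\|\cdot\|_{L^q}$ refers to random variables. In both norms on the circle, a trigonometric polynomial of degree $d$ obeys Bernstein's inequalities $\|F'\|\le d\|F\|$ and $\|F(\cdot+ia)\|\le e^{d|a|}\|F\|$.

We also need a *split gas*. In it one marked pair of points $\pm y$ has charge $1/2$, and all other points have charge $1$. With charges $e_j$, its density is
$$\prod_{i<j}|\cos\theta_i-\cos\theta_j|^{4e_ie_j}\prod_j(1-\cos\theta_j)^{2me_j}(1+\cos\theta_j)^{2m'e_j}(\sin\theta_j)^{2e_j-1}.\tag{2}$$
Sums over $\lambda$ include all points on the circle. Define
$$p_k=\sum_\lambda e_\lambda e^{-ik\theta_\lambda},\qquad G(\zeta)=\sum_{k\ge1}p_k\zeta^k,\qquad\Sigma(\zeta)=\sum_\lambda|1-\zeta e^{i\theta_\lambda}|^{-2}.$$
Since $p_0+2\operatorname{Re}G$ is a sum of Poisson kernels,
$$\operatorname{Re}(p_0+G)\ge p_0/2,\qquad\Sigma(\zeta)\le\frac{2(p_0+2|G(\zeta)|)}{1-|\zeta|}.\tag{3}$$

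For an odd function $v$, let $\operatorname{div}v$ be the divergence of $\sum_jv(\theta_j)\partial_j$ with respect to the density (1) or (2). Differentiation gives
$$\operatorname{div}v=\sum_{\lambda,\mu}e_\lambda e_\mu\frac{v(\theta_\lambda)-v(\theta_\mu)}2\cot\frac{\theta_\lambda-\theta_\mu}2-\frac12\sum_\lambda e_\lambda(v'+v\cot)(\theta_\lambda)+v'(y).$$
The last term occurs only for the split gas, and removable singularities are filled in. For $v=\sin k\theta$ the double sum is $\sum_{j=1}^kp_jp_{k-j}$. Hence $v_\zeta=\sum_k\zeta^k\sin k\theta$ satisfies
$$\operatorname{div}v_\zeta=G(\zeta)\big(p_0+G(\zeta)\big)+O(\Sigma(\zeta)).\tag{4}$$

**Lemma 1.** For the gases (1) and (2) of total charge $N$ or $N+1$,
$$\|G(\zeta)\|_{L^q}\le\frac{C\sqrt q}{1-|\zeta|},\qquad|\zeta|\le1-s,\quad2\le q\le L^{5/4}.$$
The same holds for $|w|\le|\zeta|\le1-s$ when (1) is reweighted by $\prod_\lambda|1-we^{i\theta_\lambda}|^{-2}$.

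*Proof.* We use the moment method of [9], and may assume that $q$ is even. Integrate $\bar G|G|^{q-2}$ by parts along $v_\zeta$. The derivatives of $G$ and $\bar G$ along $v_\zeta$ are $O(\Sigma(\zeta)/(1-|\zeta|))$. The reweighting adds $O(\sqrt{\Sigma(\zeta)\Sigma(w)})$ to (4).

Let $H$ be the supremum of $(1-|\zeta|)\|G(\zeta)\|_{L^q}$ over the stated range. Taking real parts and using (3) and Hölder's inequality, we get
$$NH^2\le C(H+q)(N+H/s).$$
Since $Ns\to\infty$ and $Ns\ge\sqrt q$, this implies $H\le C\sqrt q$. ∎

Let $\Omega_B$ be the event that $|G(\zeta)|\le B/(1-|\zeta|)$ for all $|\zeta|\le1-s$. Take $q$ to be a small multiple of $B^2$ and use a net of mesh $N^{-5}$. This shows that even the complement of $\Omega_{B/4}$ is negligible under (1) and (2).

On $\Omega_B$ the Poisson sums at radius $1-s$ equal $N(1+o(1))$. Therefore an arc of length $l\ge s$ contains at most $CNl$ points. At the centre of an empty arc of length $l$ the Poisson sum is then at most $CNs/l$, so all gaps are at most $Cs$.

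Finally, suppose $F=\sum F_ke^{ik\theta}$ has degree at most $4K$. Then
$$\sum_{k\ge1}F_kp_k=\int\frac{d\theta}{2\pi}\,G(e^{-1/K-i\theta})\,F(\theta-i/K),\tag{5}$$
and the last factor has $\|\cdot\|_1$-norm at most $C\|F\|_1$.

## 3. The difference of the two ensembles

Write $N-1=2n+\nu$ with $\nu\in\{0,1\}$, and let $x_j=\cos\theta_j$. Put
$$d\pi_n=\prod_{i<j}(x_i-x_j)^4\prod_j(1+x_j)^{2\nu}dx_j,\qquad R_n(x)=(1+x)^\nu\prod_{j=1}^n(x-x_j)^2 .$$
The measures $\pi_n$ and $\pi_{n+1}$ are multiples of $\mathbb P_0$ for $N-1$ and $N+1$ levels. Denote the corresponding products $\prod_\lambda(1-we^{i\theta_\lambda})$ by $D_-(w)$ and $D_+(w)$. For $w=e^{i\varphi}$,
$$D_-(w)^2=(2w)^{N-1}R_n(\cos\varphi),\qquad D_+(w)^2=(2w)^{N+1}R_{n+1}(\cos\varphi).$$

With $Z=\int R_n(1)\,d\pi_n$, define
$$dQ_y=Z^{-1}R_n(\cos y)\,d\pi_n,\qquad dM=\frac{2^N}{(n+1)Z}\,d\pi_{n+1}.$$
Under $Q_y$, the traces include the contribution $c(y)$ of half charges at $\pm y$. Thus $Q_y\,dy$ is a multiple of the split gas of charge $N$, and $Q_0=\mathbb P_1$.

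Since $d\pi_{n+1}=R_n(x_0)^2dx_0\,d\pi_n$, marking one pair gives
$$M\Big[\sum_jF^{(j)}\Big]=2\int_0^\pi Q_y\big[|D_-(e^{iy})|^2F\big]\sin y\,dy .\tag{6}$$
Here $F^{(j)}$ is $F$ evaluated with the $j$th pair marked.

**Lemma 2.** Let $f$ be entire on $\mathbb C^K$, and let $h$ be entire, even and $2\pi$-periodic. Then
$$\begin{aligned}&h(\pi)\,\mathbb E_0f-h(0)\,\mathbb E_1f-2\int_0^\pi h'(y)\,Q_y[f]\,dy\\&\qquad=\int\frac{d\varphi}{2\pi}\,h(\varphi)\,w^N(1-w^2)\,M\!\left[\frac{f(p-c(\varphi))}{D_+(w)^2}\right].\end{aligned}\tag{7}$$
Here $w=e^{i\varphi}$, and the integral runs over one period of any horizontal line with $\operatorname{Im}\varphi>0$.

*Proof.* Regard $h$ and $c$ as functions of $x=\cos\varphi$. The right side is the integral, against $d\pi_{n+1}/((n+1)Z)$, of the sum of residues of $h(x)f(p-c(x))/R_{n+1}(x)$.

Consider the double pole at $x_0$, and let $p_-$ be the traces of the other $N-1$ levels. Its residue times $R_n(x_0)^2$ is
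$$R_n(x_0)^2\,\partial_x\frac{h(x)f(p_-+2c(x_0)-c(x))}{R_n(x)}\bigg|_{x_0}=(h'F-hF')(x_0),$$
where $F(x)=R_n(x)f(p_-+c(x))$. Put $q(\cos y)=Q_y[f]$. The double poles together give
$$\int_{-1}^1(h'q-hq')\,dx=2\int_{-1}^1h'q\,dx-h(1)\,\mathbb E_1f+h(-1)\,q(-1).$$

If $\nu=0$, then $q(-1)$ is a constant multiple of $\mathbb E_0f$. If $\nu=1$, then $q(-1)=0$, but there is a simple pole at $x=-1$. Its residue cancels the factors $(1+x_j)^2$ and removes the level at $\pi$, so it too is a constant multiple of $h(-1)\mathbb E_0f$. For $h=f=1$ the residues sum to zero, so the constant is $1$ in both cases. Returning to the angle gives (7). ∎

The averages of $D^2$ and $D^{-2}$ are standard objects in the theory of skew-orthogonal polynomials [10, 11]. What matters here is that (7) holds for an arbitrary function of the traces. For $h=1$, it shows in particular that all moments $\mathbb E_m\prod_ip_{k_i}$ with $\sum k_i<N$ are independent of $m$.

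Now take $f=1$, and let $h$ be a polynomial in $x$ of degree less than $N$. The residues sum to zero, so $2q-1$ is orthogonal on $[-1,1]$ to all polynomials of degree at most $N-2$. It has degree $N-1$ and equals $1$ at $x=1$. Therefore
$$Q_y[1]=\tfrac12\big(1+P_{N-1}(\cos y)\big),\tag{8}$$
where $P_{N-1}$ is the Legendre polynomial. This mass is at most $1$, and it tends to $1/2$ uniformly away from $0$ and $\pi$.

## 4. Detecting the zero level

Put
$$r=\lceil u(1+\log^{-2}L)\rceil,\qquad\eta=\frac{2r}{rK-N},\qquad\chi_k=\min(1,\,2-2k/K)_+ .$$
Then $K\eta\sim2\log^2L$. Define
$$\xi(\theta)=\sum_{k\ge1}\chi_kp_ke^{ik\theta},\qquad\psi(\theta)=2\operatorname{Im}\sum_{k\ge1}\frac{\chi_kp_k}k\,e^{ik\theta-k\eta},$$
$$Y=\int\frac{d\theta}{2\pi}\,(-\xi(\theta))^r\,e^{-iN\theta-i\psi(\theta)}.$$
The observer evaluates $Y$ at $\tilde p_k+i\sigma kK^{-1/2}g'_k$, with new independent standard normal $g'_k$. This makes the noise rotation invariant. Let $f(p)$ be the average of $Y$ over the noise. It extends from real $p$ to an entire function.

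We shall prove
$$\operatorname{Re}(\mathbb E_0Y-\mathbb E_1Y)\ge K^rN^{-o(1)},\tag{9}$$
$$\operatorname{Var}_mY\le K^{2r}N^{1/\kappa-1+o(1)}.\tag{10}$$
Comparing $\operatorname{Re}Y$ with the midpoint of its two means then gives Theorem 1(a), by Chebyshev's inequality.

The de la Vallée Poussin kernel $\sum_{k\in\mathbb Z}\chi_{|k|}e^{ik\theta}$ has bounded $\|\cdot\|_1$-norm. Hence (5) and Lemma 1 give $\|\xi(\theta)\|_{L^q}\le CK\sqrt q$, noise included. For $W=(K+|\xi|)^r$ and each fixed $q$, it follows that
$$\|W(\theta)\|_{L^q}\le K^rN^{1/(2\kappa)+o(1)}.\tag{11}$$

**The means.** Use (7) with $h=1$ and $\varphi=t+i\eta$, and write $\theta=t+\eta x$. Let $\tilde{\mathbb E}$ be the average over the noise and over $M$ reweighted by $|D_+(w)|^{-2}$ and normalized. Then
$$\mathbb E_0Y-\mathbb E_1Y=\int\frac{dt}{2\pi}\,(1-w^2)\,M\big[|D_+(w)|^{-2}\big]\,I(t),\tag{12}$$
$$I(t)=\frac\eta{2\pi}\int_{|x|\le\pi/\eta}e^{-N\eta(1+ix)}\,S\;\tilde{\mathbb E}\big[e^{i\Theta}(\Xi+\mathcal E)^r\big]\,dx .$$
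Here $\Theta=\arg D_+(w)^{-2}-\psi(\theta)$. The shift of $\psi$ produces the factor
$$S=\exp\Big(i\sum_k\chi_ke^{-k\eta}(w^k+w^{-k})\frac{\sin k\theta}k\Big).$$
The shifted value of $-\xi$ is written as $\Xi+\mathcal E$, where
$$\Xi=\frac1K\sum_{k=-\infty}^K(K-k)e^{k\eta(1+ix)}=\frac{e^{K\eta(1+ix)}}{4K\sinh^2(\eta(1+ix)/2)} .$$
With $\Xi_*=e^{K\eta}/(K\eta^2)$, we have
$$|\Xi|\le\frac{\Xi_*}{1+x^2/3},\qquad\|\mathcal E\|_{L^{2r}}\le CK\big(\sqrt r+e^{K\eta/2}\big)\le\Xi_*e^{-K\eta/3}.\tag{13}$$
The factor $e^{-K\eta/3}$ is smaller than any power of $1/L$, and its $r$th power is negligible. Also $|S|^{\pm1}\le CK\eta$ and $|\partial_\theta\log S|\le2K$.

Consider first $|x|\le r^{-2/5}$. There $S=S_0(1+o(1))$, where $S_0$ is the value at $x=0$. Moreover $\|\Theta\|_{L^2}=o(1)$, because its three parts are small:

- Moving $\arg D_+^{-2}$ from $t$ to $\theta$ costs $O(|x|)$, by Lemma 1.
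- The noise in $\psi$ has variance $O(1/K\eta)$.
- The function $\sum_k(1-\chi_k)p_k\zeta^k$ has $L^2$ norm at most $CK$ on $|\zeta|=e^{-1/K}$. By the Schwarz lemma its norm is at most $CK|\zeta|^{K/2}$ inside. Integrating along a radius, the cutoff in $\psi$ costs $O(e^{-K\eta/2})$.

By the choice of $\eta$, in this range
$$e^{-N\eta(1+ix)}\,\Xi^r=K^r\Big(\frac e{K\eta}\Big)^{2r}e^{-rx^2}(1+o(1)).$$
By (13), the range $|x|>r^{-2/5}$ gives a relative contribution $L^C\exp(-r^{1/5}/C)$, plus a negligible one. Thus, uniformly in $t$,
$$I(t)=(1+o(1))\,S_0\,\frac\eta{\sqrt{4\pi r}}\,K^r\Big(\frac e{K\eta}\Big)^{2r}.\tag{14}$$

The phase of $(1-w^2)S_0$ is
$$\frac12\sum_k(\chi_k-e^{-2k\eta})\frac{\sin2kt}k+o(1).$$
By the Fejér–Jackson–Gronwall inequalities, all partial sums of $\sum\sin(2kt)/k$ have the sign of $\sin2t$ and modulus less than $2$. Both $\chi_k$ and $e^{-2k\eta}$ decrease, so Abel summation bounds the phase by $1+o(1)<\pi/2$. The real part of the integrand in (12) is therefore at least a fixed fraction of its modulus.

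It remains to bound the weight from below. Let $t\in[\pi/3,2\pi/3]$ and $E=[t,t+\eta]$. On $\Omega_B$ at most $CN\eta$ points lie in $E$, so (6) gives
$$M\big[|D_+(w)|^{-2}\big]\ge\frac1{CN\eta^3}\int_EQ_y\bigg[1_{\Omega_B}\Big|\frac{D_-(e^{iy})}{D_-(w)}\Big|^2\bigg]dy .$$
The average $Q_y[|D_-(w)/D_-(e^{iy})|^2]$ is subharmonic in $w$. By (8) it is at most $1$ on the unit circle, and hence inside. Also $\int_EQ_y[1_{\Omega_B}]\,dy\ge\eta/4$. The Cauchy–Schwarz inequality now gives
$$M\big[|D_+(w)|^{-2}\big]\ge\frac1{CN\eta^2}.$$
Since $(K\eta)^r$ and $N\eta$ are $N^{o(1)}$, equations (12) and (14) prove (9).

**The variances.** For a fixed spectrum, the Gaussian Poincaré inequality and Bessel's inequality bound the variance over the noise by the average of $Cr^2K^{-1}\int W^2d\theta$. By (11), this agrees with (10).

For the variance of $f$, order the angles and let $\Delta_0,\dots,\Delta_n$ be the gaps into which they cut $[0,\pi]$. Minus the logarithm of (1) is a sum of convex functions. Its Hessian form is at least $\sum_i(v_{i+1}-v_i)^2/\Delta_i^2$, with $v_0=v_{n+1}=0$. The Brascamp–Lieb inequality [12], $\operatorname{Var}f\le\mathbb E\langle\nabla f,\mathrm{Hess}^{-1}\nabla f\rangle$, therefore gives
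$$\operatorname{Var}f\le\mathbb E\sum_i\Delta_i^2|T_i|^2\qquad\text{whenever }T_{i-1}-T_i=\partial_if.\tag{15}$$

To choose $T_i$, treat all $N$ angles as independent variables and replace $e^{-iN\theta}$ by $(-1)^{m'}\prod_\lambda e^{-i(\theta-\theta_\lambda)}$. Then $f=\int F(\theta)\,d\theta/2\pi$, where $F$ depends only on the differences $\theta-\theta_\lambda$. Let $\varsigma$ be the periodic function equal to $1/2-\theta/2\pi$ on $(0,2\pi)$, and put
$$T(t)=\sum_\lambda\varsigma(\theta_\lambda-t)\,\partial_\lambda f .$$
Since $\sum_\lambda\partial_\lambda f=0$, this function is constant between levels. We may take $T_i=T(t)+T(-t)$ with $t$ in the $i$th gap. From $\sum_\lambda\partial_\lambda F=-F'$ we get
$$2\pi T(t)=F(t)-f+\int\sum_\lambda\partial_\lambda F(\theta)\,\big[\varsigma(\theta_\lambda-t)-\varsigma(\theta-t)\big]\,d\theta .$$

Let $d$ be the distance from $\theta$ to $\theta_\lambda$ on the circle. The bracket is at most $d+1_{d\ge|\theta-t|}$ in modulus. The derivative $\partial_\lambda F$ involves the kernels $\sum_{k\ge1}k\chi_ke^{\pm ikd}$ and $\sum_{k\in\mathbb Z}\chi_{|k|}e^{-|k|\eta+ikd}$. Summing each by parts twice gives
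$$|\partial_\lambda F(\theta)|\le L^C\,\overline W(\theta)\,\frac K{1+K^2d^2},$$
where $\overline W$ is the noise average of $W$.

On $\Omega_B$ the sum over $\lambda$ is thus at most $L^C\overline W(\theta)\,[1+K/(1+K|\theta-t|)]$. Young's inequality gives $\int|T|^2\le L^C\int\overline W^2$. On the same event $\max_i\Delta_i\le Cs=N^{-1+o(1)}$. Off $\Omega_B$ these bounds lose only a power of $N$, which is harmless by (11) and the Cauchy–Schwarz inequality. Now (15) and (11) prove (10).

**The lower bound in Theorem 2.** Take $\sigma=0$. If two counting functions differ by at most $\Delta$, then $|\psi-\psi'|\le C\Delta$ and $|\xi-\xi'|\le CK\Delta$. Hence
$$|Y-Y'|\le Cr\min(1,\Delta)\int(W+W')\,d\theta .$$
By (9), (11) and Hölder's inequality, $\mathcal D^{1-1/q}\ge N^{-1/(2\kappa)-o(1)}$ for each fixed $q$. Let $q\to\infty$.

## 5. A change of variables that shifts the traces

For the upper bounds we want to move the contour in (7) and gain from the factor $w^N$. A general test function gives no control at the complex argument $p-c(\varphi)$. We therefore first remove this shift by moving the levels. Such changes of variables go back to [13, 14]. The one needed here is exact on the first $K$ traces and holomorphic in $\varphi$.

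Put
$$K'=\lfloor(1+\epsilon)K\rfloor,\qquad A=L^{1/2-2\epsilon},\qquad\eta_1=\frac{\log A}{K'}.$$
Call a complex configuration $\{\pm\theta_j\}$ *admissible* if its angles lie within $B/N$ of those of a configuration in $\Omega_B$. By (3), displacements of size $d\le B/N$ change $G(\zeta)$ by at most $CNd/(1-|\zeta|)$. Admissible configurations therefore satisfy
$$|G(\zeta)|\le\frac{CB}{1-|\zeta|},\qquad\Sigma(\zeta)\le\frac{CN}{1-|\zeta|},\qquad|\zeta|\le1-s.\tag{16}$$

**Lemma 3.** Consider the split gas, and let $|\operatorname{Re}\varphi|\le4$ and $|\operatorname{Im}\varphi|\le\eta_1$. On $\Omega_B$ there are maps $\Phi_\varphi$ and weights $\mathcal J_\varphi$, holomorphic in $\varphi$, with the following properties.

(i) Each angle moves by at most $CA/N$, and its imaginary part is at most $|\operatorname{Im}\varphi|/2$ in modulus.

(ii) $|\mathcal J_\varphi|\le\exp\big(CB(A+K|\operatorname{Re}\varphi-y|)\big)$.

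(iii) For real $\varphi$, the map $\Phi_\varphi$ is a change of variables whose Jacobian with respect to $Q_y\,dy$ is $\mathcal J_\varphi$. Its image contains $\Omega_{B/2}$, and $(p+c(y))\circ\Phi_\varphi=p+c(\varphi)$.

*Proof.* The kernel
$$V(\theta)=\frac{\cos K\theta-\cos K'\theta}{2(K'-K)\sin^2(\theta/2)}$$
has Fourier coefficients $1$ for $|k|\le K$. For $|\operatorname{Re}\theta|\le\pi$ it satisfies $|V(\theta)|\le CKe^{K'|\operatorname{Im}\theta|}/(1+K^2|\operatorname{Re}\theta|^2)$. Put
$$F(\theta)=\frac12\int_y^\varphi\big[V(\theta-\alpha)-V(\theta+\alpha)\big]\,d\alpha .$$
Then $\|F\|_\infty\le CA$ and $\|F\|_1\le C(|\operatorname{Re}\varphi-y|+A/K)$. These bounds hold also in a $1/K$-neighbourhood of the stated range of $\varphi$.

At time $t\in[0,1]$, let $e^t_\lambda=(1+t)/2$ for the marked points and $e^t_\lambda=1$ for the others. On odd trigonometric polynomials of degree at most $K'$, define
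$$(\mathcal Rv)(\theta)=\sum_\lambda e^t_\lambda V(\theta-\theta_\lambda)v(\theta_\lambda)-N\int\frac{d\alpha}{2\pi}\,V(\theta-\alpha)v(\alpha).$$
For admissible configurations, (5) and (16) give $|(\mathcal Rv)(\theta)|\le CKB\|V(\theta-\cdot)v\|_1$. So $\mathcal R$ has norm at most $CKB=o(N)$ in both norms on the circle. The function $v=(N+\mathcal R)^{-1}F$ is thus defined, and $\|v\|\le2\|F\|/N$ in both norms.

Let $\Phi_\varphi$ be the time-one map of $\dot\theta_j=v(\theta_j)$, with $F$ and $\mathcal R$ evaluated at the current configuration. The speeds are at most $CA/N$, so the configuration stays admissible and depends holomorphically on $\varphi$. Cauchy's estimate gives $|\partial_\varphi\theta_j|\le CKA/N\le1/2$. The angles are real for real $\varphi$, and (i) follows.

For $k\le K$, the definition of $v$ gives
$$\sum_\lambda e^t_\lambda v(\theta_\lambda)\sin k\theta_\lambda=\int_y^\varphi\sin k\alpha\,d\alpha .$$
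Hence $\frac d{dt}\big(p+t\,c(y)\big)=c(\varphi)$, which is the identity in (iii). For real $\varphi$ the backward flow takes $\Omega_{B/2}$ into $\Omega_B$, because $A\ll B$.

By Liouville's formula, $\log\mathcal J_\varphi$ is the time integral of the divergence. We use this as its definition for complex $\varphi$ too. With $v$ frozen, write it as a superposition of the $v_\zeta$, as in (5). Then (4) and (16) give $|\operatorname{div}v|\le CNKB\|v\|_1$.

The dependence of $v$ on the configuration adds $\sum_j(\partial_jv)(\theta_j)$, where
$$\partial_jv=(N+\mathcal R)^{-1}\big(\partial_jF-(\partial_j\mathcal R)v\big).$$
Here $\|\partial_yF\|_\infty\le CK$ and $\|(\partial_j\mathcal R)v\|_\infty\le CK(K|v(\theta_j)|+|v'(\theta_j)|)$. An arc of length $1/K$ holds $O(u)$ points. Subharmonicity and Bernstein's inequalities then give $\sum_j|v(\theta_j)|\le CN\|v\|_1$, and the same for $v'$. The added term is at most $CK^2\|v\|_1+CK/N$, which proves (ii). ∎

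The same construction applies to $\mathbb P_m$ with the fixed function $F=-2\sum_k b_k\sin(k\theta)/k$, for a real vector with $|b|\le N^{-2}$. It shifts $p$ by $b$, with Jacobian $1+O(KB|b|)$. Therefore
$$\mathrm{TV}(p,\,p+b)\le CKB|b|+\text{negligible}.\tag{17}$$

## 6. Hiding the zero level

Put $\delta=e^{-N\eta_1}$. Then
$$\delta=N^{-(1-4\epsilon)/(2\kappa(1+\epsilon))+o(1)}.$$
We prove the upper bounds with $\delta$ in place of $N^{-1/(2\kappa)}$, and let $\epsilon\to0$ at the end.

**Auxiliary smoothing.** Let $a=5+1/\kappa$ and $X=p+N^{-a}g$, with $g$ standard normal in $\mathbb R^K$. For a real function $\phi$ with $|\phi|\le1$, the function $f(p)=\mathbb E_g\phi(X)$ is entire, and
$$f(p+b)=\mathbb E_g[\phi(X)\Lambda_b],\qquad\Lambda_b=\exp\big(N^{2a}(b\cdot(X-p)-b\cdot b/2)\big).$$
Put $\tau=N^{-4a}$. We only need $b(\varphi)=c(\varphi)-c(\varphi+i\tau)$ with $0\le\operatorname{Im}\varphi\le\eta_1$. For these shifts and real $p$, we have $|f(p+b)|\le2$ and $|\nabla f(p+b)|\le N^C$. For actual spectra, also $|\Lambda_b|\le2$ when $|X|\le N^2$.

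**Interpolation.** Let $\gamma_s$ be the centred normal density of variance $s^2$. For $0\le x\le\pi$, put
$$\Gamma_s^x(\theta)=\sum_{l\in\mathbb Z}\sum_\pm\gamma_s(\theta\pm x+2\pi l),\qquad h_x=1-\int_0^x\Gamma_{2s}^{x'}dx',$$
$$\mu_x=h_x(0)\,\mathbb P_1+(1-h_x(\pi))\,\mathbb P_0+2\int_0^\pi h_x'(y)\,Q_y\,dy .$$
The periodic heat kernel decreases with distance, so $h_x'\ge0$ on $[0,\pi]$. Thus the $\mu_x$ are positive measures, with $\mu_0=\mathbb P_1$ and $\mu_\pi=\mathbb P_0$.

The derivative $\partial_x\mu_x[f]$ is the right side of (7) with $h=\Gamma^x_{2s}$. Apply (6), marking a pair with the weight $\omega=\Gamma^x_s(y)/\sum_j\Gamma^x_s(\theta_j)$, where the sum includes the marked pair. With $z=e^{iy}$ this gives
$$\partial_x\mu_x[f]=2\operatorname{Re}\int_{\mathbb R+i\tau}d\varphi\int_0^\pi Q_y\big[\mathcal K(\varphi)\,f(p+c(y)-c(\varphi))\big]dy,\tag{18}$$
$$\mathcal K(\varphi)=\frac1\pi\,\gamma_{2s}(\varphi-x)\,\omega\;\frac{w^ND_-(z)^2}{z^{N-1}D_-(w)^2}\;\frac{(1-w^2)\sin y}{(1-wz)^2(1-w/z)^2}.$$

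**Discarding rare configurations.** Expand $1/\prod_j(\cos\varphi-x_j)$ in partial fractions on $|w|=e^{-\tau}$. Together with the maximum principle, this gives
$$|D_+(w)|^{-2}\le N^C\sum_j\big|D_-^{(j)}(e^{i\theta_j})\big|^{-2},\qquad|w|\le e^{-\tau}.$$
By (6) and (8), it follows that
$$\int_0^\pi Q_y[|\mathcal K(\varphi)|]\,dy\le N^C|w|^N|\gamma_{2s}(\varphi-x)|.\tag{19}$$
If the integral is restricted to the complement of $\Omega_{B/2}$, the bound gains a negligible factor. Indeed, changing the marked pair changes $(1-|\zeta|)G$ by $O(1)$, so the configuration stays outside $\Omega_{B/4}$.

Put $\ell=L^2s$. By (19) and Lemma 3(iii), up to a negligible error the double integral in (18) equals
$$\int_{x-\ell}^{x+\ell}d\varphi\int_0^\pi Q_y\big[1_{\Omega_B}\,\tilde{\mathcal K}(\varphi)\,f(p+b(\varphi))\big]dy,\qquad\tilde{\mathcal K}(\varphi)=\mathcal J_\varphi\;\mathcal K(\varphi+i\tau)\circ\Phi_\varphi.\tag{20}$$

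**Moving the contour.** We need three estimates for admissible configurations.

First, the denominator of $\omega$ is $N/2\pi+O(B/s)$. This follows from (16) and the analogue of (5) at radius $1-s$. Since $B/s=o(N)$,
$$|\omega\circ\Phi_\varphi|\le\frac C{Ns}\,e^{-(y-x)^2/4s^2}.$$

Second, $|1-w^2|$ and $|\sin y|$ are both at most $C(|1-wz|+|1-w/z|)$. The last fraction in $\mathcal K$ is therefore $O(K^2)$ for $1/K\le\operatorname{Im}\varphi\le1$.

Third, in the same range,
$$|D_-(z)/D_-(w)|\le\exp(Cu+CKB|\varphi-y|).\tag{21}$$
To see this, use the identity
$$|1-e^{\alpha+id}|^2=4e^\alpha\big(\sinh^2\tfrac\alpha2+\sin^2\tfrac d2\big).$$
It shows that $|D_-(z)|\le e^{Cu}|D_-(e^{-1/K}z/|z|)|$. Inside the radius $e^{-1/K}$, the derivative of $\log D_-$ is $O(KB)$ by (16), and (21) follows.

Suppose instead that $w$ is closer to the unit circle, but $|we^{i\theta_\lambda}|\le e^{-\tau}$ for all $\lambda$. By the same identity, moving $w$ to the radius $e^{-1/K}$ increases the logarithm of a factor at distance $d$ by at most $C/K+CL/(1+K^2d^2)$. So (21) holds with an extra factor $e^{CuL}$.

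By Lemma 3(i), this last condition holds for the integrand of (20) throughout the rectangle $|\operatorname{Re}\varphi-x|\le\ell$, $0\le\operatorname{Im}\varphi\le\eta_1$. The integrand is thus holomorphic there, and we replace the bottom side by the other three. On the vertical sides the Gaussian supplies $e^{-L^4/8}$ and the other factors are $e^{O(L^3)}$, so these sides are negligible.

On the top side $|w|^N\le\delta$. The Gaussians absorb the factors $e^{CKB|y-x|}$ and $e^{CKB|\operatorname{Re}\varphi-x|}$ at a cost $e^{C(KBs)^2}$. The exponents $u$, $AB$, $(KBs)^2$, $KB\eta_1$ and $(\eta_1/s)^2$ are all $o(L)$. Hence on the top side
$$|\tilde{\mathcal K}|\le N^{2+o(1)}\,\delta\,\gamma_{2s}(y-x).\tag{22}$$

Let $\bar\mu_x$ be the distribution of $X$ under $\mu_x$. Since $\ell=N^{-1+o(1)}$, equations (8) and (22) give
$$\|\partial_x\bar\mu_x\|_{\rm TV}\le N^{1+o(1)}\delta.\tag{23}$$
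Integrating over $x$ and removing the auxiliary smoothing by (17) proves Theorem 1(c).

**The coupling.** Put $\eta_2=L^{11/10}/N$ and $\mathcal H(\varphi)=\int_{\varphi+i\eta_2}^\varphi\mathcal K$. Then
$$\mathcal K(\varphi)=\mathcal H'(\varphi)+\mathcal K(\varphi+i\eta_2).$$
The last term contributes negligibly to (18), by (19) and because $(\eta_2/s)^2=o(L)$. Integration by parts replaces $\mathcal Kf$ by $\mathcal H\,c'(\varphi)\cdot\nabla f$.

Repeat the change of variables and the contour shift with $\mathcal H$ and $\nabla f$. All discarded terms remain negligible, uniformly over $|\phi|\le1$. Since also $KB\eta_2=o(L)$, the bound (22) gains a factor $\eta_2N^{o(1)}=N^{-1+o(1)}$.

Let $2\ell\le x\le\pi-2\ell$. The range $|y-x|>\ell$ is negligible. On the remaining range $2h_x'(y)\ge\gamma_{2s}(y-x)$, so the measure $\gamma_{2s}(y-x)Q_y\,dy$ is dominated there by $\mu_x$. Divide by the smooth positive density of $\bar\mu_x$. For smooth compactly supported $\phi$ with $|\phi|\le1$, we obtain
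$$\partial_x\bar\mu_x[\phi]=\bar\mu_x[\mathcal V_x\cdot\nabla\phi]+\text{negligible},\tag{24}$$
$$\mathcal V_x(X)=\operatorname{Re}\int_{x-\ell}^{x+\ell}\rho(x,t,X)\,c'(t+i\eta_1+i\tau)\,dt .$$
The function $\rho$ is smooth in $X$, and $|\rho|\le N^{1+o(1)}\delta$ for $|X|\le N^2$.

Follow the flow $dX/dx=\mathcal V_x(X)$. Each value of $t$ is active only on an $x$-interval of length $2\ell$. While $|X|\le N^2$, the total displacement therefore has the form
$$\operatorname{Re}\int\bar\rho(t)\,c'(t+i\eta_1+i\tau)\,dt,\qquad|\bar\rho|\le N^{o(1)}\delta .$$
The vector $c'(\varphi)$ changes $\mathcal N_K(\theta)$ by $-\pi^{-1}\sum_{k\le K}\sin k\varphi\sin k\theta$. By the bound on the Dirichlet kernel, its modulus has integral at most $CAL$ over $t$. Thus the flow changes $\mathcal N_K$ by at most $N^{o(1)}\delta$, uniformly in $\theta$.

In particular, trajectories that meet the ball $|X|\le N^2/2$ stay in $|X|\le N^2$. The smaller ball carries all but a negligible part of the mass. Apply (24) to test functions transported by the flow. This shows that the flow takes $\bar\mu_{2\ell}$ to $\bar\mu_{\pi-2\ell}$, up to a negligible error in total variation.

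By (23), the two end intervals of $x$ cost $N^{o(1)}\delta$ in total variation. The auxiliary smoothing changes $\mathcal N_K$ by $O(LN^{-a})$ in mean supremum norm. We have obtained a coupling with $\mathcal D\le N^{o(1)}\delta$, which completes Theorem 2.

Finally, take two spectra whose counting functions differ by at most $\Delta$. By Parseval's identity, the Gaussian laws of their measurements are at total variation distance at most $C\sigma^{-1}\sqrt K\min(1,\Delta)$. Hence $\mathrm{TV}_\sigma\le C\sigma^{-1}\sqrt K\,\mathcal D$, and Theorem 1(b) follows. ∎

## 7. Zero levels and commensurate density waves

The calculation has a simple interpretation. The counting function takes integer or half-integer values between levels, according to the value of $m$. Relative to the smoothed counting function, the zero level thus displaces the whole ladder of levels by half a spacing. A density wave with a period of about $r$ spacings feels this displacement through its $r$th harmonic. This is the resonance that $Y$ measures, and it resembles the umklapp terms of a one-dimensional quantum fluid [15]. The information about the zero level is spread over the entire spectrum.

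Each of the $K$ resolution cells carries a signal of size about $u^{-u/2}$, which is the content of Theorem 2. In parts (a) and (b) of Theorem 1 these signals add in quadrature, and the threshold is $Ku^{-u}\approx1$. For exact data, the estimate (23) adds them linearly, which costs the factor of two in part (c). I expect the threshold to be $\kappa=1$ for exact data as well, but I have not proved this. The other classes of [1] and the Gaussian version of class DIII are not treated here.
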